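\documentclass[aip,reprint]{revtex4-1}

\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Adversarial desynchronization thresholds in random oscillator networks}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We ask how weak a perturbation can be and still destroy the synchronized state of a Kuramoto network, when the attacker knows the system and may act slowly. The strength of an attack is the largest phase shift that it applies per oscillator and unit time. For identical oscillators with coupling $K$ on an Erd\H{o}s--R\'enyi network with $N$ nodes and mean degree $(\ln N)^3\le d=N^{o(1)}$, we prove that the threshold is $u_c\sim(\pi/2)Kd\ln d/\ln N$. The annealed approximation gives at least $Kd/2$, and so overestimates robustness by a diverging factor. At every fixed supercritical $Kd$, the same asymptotic strength suffices for a class of symmetric unimodal frequency distributions that includes the Lorentzian and the Gaussian. The attack then ends in an incoherent motion that it maintains forever at finite $N$. For identical oscillators we further prove that $u_c/K\to0$ on networks of bounded mean degree whose local limit is a tree, including Barab\'asi--Albert networks, and on Watts--Strogatz networks. On random regular networks of fixed degree at least three, $u_c$ has the exact order $K/\ln N$.
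\end{abstract}

\maketitle

\begin{quotation}
A strongly synchronized network appears safe from small disturbances,
because each oscillator is held in place by all of its neighbors.
Mean-field theory supports this view. We show that it fails in the
standard models of large sparse random networks. Tiny pushes on many
distant oscillators add up along the paths of the network, and can turn
the neighbors of a chosen oscillator against one another until their
pulls cancel. That oscillator can then be moved almost freely. A patient
attacker with full knowledge of the system can repeat this operation
until synchronization is gone. For identical oscillators on
Erd\H{o}s--R\'enyi networks of moderately large degree, we find the
exact asymptotic strength required: it is inversely proportional to the
typical distance between nodes.
\end{quotation}

\section{Introduction}

The Kuramoto model is the standard setting in which to ask how network
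structure protects synchronization \cite{dorfler2014}. By the usual
criteria, random networks protect it very well. Identical oscillators on
an Erd\H{o}s--R\'enyi (ER) network above the connectivity threshold, for
example, synchronize from almost every initial state \cite{abdalla}.

Nagahama, Miyazato, and Takemoto \cite{nagahama} introduced adversarial
attacks on such networks, in which every phase is repeatedly shifted by
a small amount along the sign of the gradient of the order parameter.
They observed that suppression becomes easier in larger networks, and
asked how small and how infrequent the perturbations can be. Takemoto
\cite{takemoto} analyzed their rule using the Ott--Antonsen reduction
and the annealed network approximation. In that analysis an established
synchronized state withstands small kicks, fluctuations limit
suppression at finite size, and hubs make Barab\'asi--Albert (BA)
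networks harder to desynchronize. Watts--Strogatz (WS) networks lie
outside its scope. The analysis leaves open whether these limits belong
to the networks, or only to the rule and the approximation.

Other work on robustness treats quadratic measures of linear response
\cite{tyloo2018}, takeover of individual nodes \cite{tyloo2023}, and
conditions for a phase-locked state to exist
\cite{dorfler2013,jafarpour}. The closest precedent for our mechanism is
linear. The inverse Laplacian of a bounded-degree expander is bounded in
the Euclidean norm but is of order $\ln N$ in the maximum norm, a scale
familiar from electrical routing \cite{lawler,kelner}. Weak forces can
therefore produce a large response at a few nodes. This alone does not
affect the order parameter, since the mean-square response stays small.

Here we show that the nonlinearity allows such local responses to be
stored and accumulated until synchronization is lost everywhere. We keep
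the perturbation budget of Refs.~\onlinecite{nagahama,takemoto} and allow the
attacker to choose the direction of every kick. For ER networks of
moderately large degree, we construct an attack that works at every
coupling with distributed frequencies (Theorem~\ref{thm:attack}), and
prove that its strength is asymptotically optimal for identical
oscillators (Theorem~\ref{thm:robust}). We then show, for identical
oscillators, that the threshold also vanishes on ER, BA, WS, and random
regular networks of fixed mean degree (Theorem~\ref{thm:sparse}). To our
knowledge, neither the threshold law nor its vanishing has been
established before.

\section{Model}
\label{sec:model}

On an undirected network $G$ with $N$ nodes, adjacency matrix $A_{ij}$,
and degrees $k_i$, the unperturbed dynamics is
\begin{equation}
    \dot\theta_i=\omega_i+F_i(\theta),\quad
    F_i(\theta)=K\sum_jA_{ij}\sin(\theta_j-\theta_i),
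    \label{eq:model}
\end{equation}
with $K>0$. We call $F_i$ the force on node $i$. The order parameter is
$R=|N^{-1}\sum_je^{\ii\theta_j}|$. An \textit{attack of strength $u$} is
a locally Lipschitz path $\theta(t)$ such that
\begin{equation}
    |\dot\theta_i-\omega_i-F_i(\theta)|\le u
    \label{eq:attack}
\end{equation}
for every $i$ and almost every $t$. It may depend on the network, the
frequencies, and the initial phases. For identical oscillators
($\omega_i=0$), the \textit{threshold} $u_c$ is the infimum of the
strengths of attacks that start at $\theta=0$ and reach $R\le1/2$.

Equation~\eqref{eq:attack} is the frequent-kick form of the budget in
Refs.~\onlinecite{nagahama,takemoto}, where each phase is shifted by at most
$\epsilon$ at intervals $\tau$. Indeed, $F$ has Lipschitz constant
$\Lambda=2K\max_ik_i$ in the maximum norm. By Gronwall's inequality, an
attack of strength $u$ is reproduced at all kick times by kicks of size
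at most $u\tau e^{\Lambda\tau}$. Conversely, spreading each kick over
the preceding interval gives an attack of strength
$(1+\Lambda\tau)\epsilon/\tau$. Thus $u$ corresponds to $\epsilon/\tau$,
exactly as $\tau\to0$ and up to a constant when $\Lambda\tau$ is
bounded.

Our attacks pass through unstable states. As in the control of chaos
\cite{ogy}, these can be followed by weak feedback. If $\theta^*(t)$ is
an attack of strength $u$, the input
$\dot\theta^*-\omega-F(\theta)-(\theta-\theta^*)$ makes it exponentially
attracting and has size at most
$u+(\Lambda+1)\|\theta-\theta^*\|_\infty$.

The annealed approximation replaces $A_{ij}$ by
$k_ik_j/(N\langle k\rangle)$. For identical oscillators with spread
$D=\max_i\theta_i-\min_i\theta_i\le\pi/2$, subadditivity of the sine
then gives the standard estimate \cite{dorfler2014}
\begin{equation}
    \dot D\le2u-Kk_{\min}\sin D.
    \label{eq:annealed}
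\end{equation}
Hence the annealed threshold is at least $Kk_{\min}/2$ for every $N$.

Below, ``with high probability'' (w.h.p.) means with probability tending
to one as $N\to\infty$.

\section{Analytical results: Erd\H{o}s--R\'enyi case}
\label{sec:er}

\subsection{The threshold law}

Let each edge be present independently with probability $d/N$, and put
\begin{equation}
    \kappa=Kd,\qquad \ell=\frac{\ln N}{\ln d}.
\end{equation}
We hold $\kappa$ fixed. The number $\ell$ is the scale of distances in
the network, and $d=N^{o(1)}$ means that $\ell\to\infty$.

The frequencies are drawn independently from a fixed law $g$. We assume
that $g$ is either the point mass at zero or an even density that is
nonincreasing on $[0,\infty)$ and has a finite moment of some positive
order. Define
\begin{equation}
    W(h)=\int_{|\omega|\le h}\sqrt{1-\omega^2/h^2}\,g(d\omega),
\end{equation}
and assume that $h_0=\kappa W(h_0)$ has a solution $h_0>0$. For
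Lorentzian or Gaussian $g$, this is the usual condition
$\kappa>2/[\pi g(0)]$. In Kuramoto's \textit{synchronized state}, the
oscillators are independent of one another and of $G$. The phase
$\theta_j$ equals $\arcsin(\omega_j/h_0)$ if $|\omega_j|\le h_0$, and
otherwise has density proportional to $|\omega_j-h_0\sin\theta|^{-1}$.
Its order parameter tends to $h_0/\kappa$. For identical oscillators,
this state is $\theta=0$.

\begin{theorem}
\label{thm:attack}
Fix $g$ and $\kappa$ as above, and let $\eta>0$.

(a) If $(\ln N)^3\le d=N^{o(1)}$, then w.h.p.\ there is an attack of
strength $(1+\eta)\pi\kappa/(2\ell)$ that starts at the synchronized
state and, after a time $O(N\ln^2N)$, coincides forever with
\begin{equation}
    \theta_j(t)=\xi_j+\tilde\omega_jt\pmod{2\pi}.
    \label{eq:incoherent}
\end{equation}
Here the $\xi_j$ are independent uniform phases,
$|\tilde\omega_j-\omega_j|\le1/\ln N$, and $R=O(\sqrt{\ln N/N})$
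uniformly in time along this motion.

(b) For every $u>0$ there is a constant $d_0$ with the following
property. If $d_0\le d=N^{o(1)}$ and $N$ is large, then with probability
at least $1-\eta$ some attack of strength $u$ from the synchronized
state has $R\le\eta$ at all sufficiently late times.
\end{theorem}

\begin{theorem}
\label{thm:robust}
(a) Let $(\ln N)^3\le d=N^{o(1)}$ and $0<\eta<1$. Suppose that $g$ is
supported in $|\omega|\le h_0\sin(\beta/2)$, where $0\le\beta<\pi/2$.
Then w.h.p.\ every attack from the synchronized state of strength
\begin{equation}
    u=(1-\eta)\Big(\frac\pi2-\beta\Big)\frac{\kappa\cos\beta}{\ell}
\end{equation}
satisfies $|R(t)-R(0)|=O(1/\ell)$ uniformly in $t$.

(b) For identical oscillators and $(\ln N)^3\le d\le N$, w.h.p.\
$u_c\ge\kappa/(20\ell)$.
\end{theorem}

For identical oscillators we may take $\beta=0$. In the range
$(\ln N)^3\le d=N^{o(1)}$, the two theorems then give, w.h.p.,
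\begin{equation}
    u_c=[1+o(1)]\,\frac\pi2\,Kd\,\frac{\ln d}{\ln N}.
    \label{eq:law}
\end{equation}
The transition is abrupt. At a fixed fraction below this strength every
attack leaves $R=1-o(1)$, and at a fixed fraction above it some attack
achieves $R=o(1)$ permanently. Since $\Lambda=O(\kappa)$ in this range,
the critical kick at any fixed interval $\tau$ is of order $1/\ell$.
Parts (b) show that, when $d\to\infty$, the ratio $u_c/\kappa$ tends to
zero in probability if and only if $d=N^{o(1)}$.

We prove Theorem~\ref{thm:attack}(a) in the next two subsections.
Part (b) is proved in Appendix~\ref{app:constant}.

\subsection{Reference trajectories}
\label{sec:reference}

Set $\gamma=1/\ln N$, so that $\gamma=o(1/\ell)$. Let
$M=\lceil1/\gamma\rceil$ and $h_m=h_0(1-m/M)$ for $0\le m\le M$. The
attack lowers the mean field through these levels. It uses the known
stationary states in which some locked oscillators occupy the unstable
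branch \cite{mirollo,dietert}.

For $m<M$, let $\vartheta_j^m(t)$ be the following random solution of
\begin{equation}
    \dot\vartheta=\omega_j-h_m\sin\vartheta.
    \label{eq:reference}
\end{equation}
If $|\omega_j|>h_m$, it is the rotating solution with a uniformly random
time shift. Otherwise it equals $\pi-\arcsin(\omega_j/h_m)$ with
probability $p_m$ and $\arcsin(\omega_j/h_m)$ with probability $1-p_m$,
where
\begin{equation}
    1-2p_m=\frac{h_m}{\kappa W(h_m)}.
\end{equation}
The ratio $W(h)/h$ equals $1/h$ or
$\int_{-1}^1g(hx)\sqrt{1-x^2}\,dx$, and so is nonincreasing. Hence
$0\le p_m<1/2$. Since $p_0=0$, we can take $\vartheta^0(0)$ to be the
initial state.

For $m=M$, define $\vartheta_j^M$ by Eq.~\eqref{eq:incoherent}, with
$\tilde\omega_j$ a multiple of $\gamma$ nearest to $\omega_j$. All
choices are independent across nodes and independent of $G$. A rotating
solution has zero mean cosine, and the mean sine vanishes because $g$ is
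even. Therefore
\begin{equation}
    \kappa\,\E\,e^{\ii\vartheta_j^m(t)}=h_m
    \quad\text{for all }m\text{ and }t.
    \label{eq:mean}
\end{equation}

The attack consists of steps $(m,i)$, with $0\le m<M$ and $1\le i\le N$,
taken in lexicographic order. Each lasts a time $3/\gamma$, and step
$(m,i)$ moves node $i$ from $\vartheta_i^m$ to $\vartheta_i^{m+1}$. The
\textit{background} $\vartheta_j$ of this step is $\vartheta_j^{m+1}$
for $j<i$ and $\vartheta_j^m$ for $j\ge i$. After the last step we put
$m=M$ and $\vartheta=\vartheta^M$.

\subsection{Resetting a single oscillator}
\label{sec:reset}

Let $P$ and $Q$ be the sets of neighbors of $i$ with odd and even
labels. Put $L=\lfloor\ln N/\ln(2d)\rfloor-1$, so that $L/\ell\to1$. For
$x\ne i$ define
\begin{equation}
    \chi_P(x)=\max\Big\{0,\,1-\frac{\mathrm{dist}(x,P)}{L}\Big\},
\end{equation}
where distance is measured in $G$ with node $i$ deleted. Define $\chi_Q$
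in the same way, and let $\chi=\chi_P-\chi_Q$. The following estimates
are proved in Appendix~\ref{app:random}.

\begin{lemma}
\label{lem:random}
In the setting of Theorem~\ref{thm:attack}(a), w.h.p.\ all degrees are
$[1+o(1)]d$ and the following hold.

(i) Uniformly over all times $t\ge0$ and nodes $x$,
\begin{equation}
    K\sum_{j\ \mathrm{odd}}A_{xj}e^{\ii\vartheta_j(t)}
    =\frac{h_m}{2}+O(\gamma),
    \label{eq:field}
\end{equation}
and likewise for even $j$.

(ii) For every $i$, at most $\ln N$ nodes of $Q$ have $\chi_P>0$, and
each $x\ne i$ has at most $\ln N$ neighbors $y\ne i$ with
$\chi_P(y)>\chi_P(x)$. The same is true with $P$ and $Q$ exchanged.
\end{lemma}

By (i), $F_x(\vartheta)=-h_m\sin\vartheta_x+O(\gamma)$. Following the
background therefore requires only strength $O(\gamma)$. During step
$(m,i)$ we prescribe
\begin{equation}
    \theta_x(t)=\vartheta_x(t)+\alpha(t)\chi(x),\qquad x\ne i.
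    \label{eq:tear}
\end{equation}
Here $\alpha$ rises linearly from $0$ to $\pi/2$ in the first third of
the step, stays at $\pi/2$ in the second, and returns linearly to $0$ in
the last.

Consider first a node $x\ne i$. By (ii), for all but $2\ln N$ of its
neighbors $y\ne i$, both $\chi_P(y)-\chi_P(x)$ and $\chi_Q(y)-\chi_Q(x)$
lie in $[-1/L,0]$. For these neighbors $|\chi(y)-\chi(x)|\le1/L$, and
for the others the bound is $2/L$. Whatever the value of $\theta_i$,
\begin{align}
    |F_x(\theta)-F_x(\vartheta)|
    &\le2K+\frac\pi2K\,\frac{k_x+2\ln N}{L}\nonumber\\
    &=[1+o(1)]\frac{\pi\kappa}{2\ell}.
    \label{eq:cost}
\end{align}
Since $|\dot\alpha\chi|=O(\gamma)$, the budget is respected at $x$.

Now consider node $i$. By (ii), $\chi=1$ on $P$ and $\chi=-1$ on $Q$,
with at most $2\ln N$ exceptions. Equation~\eqref{eq:field} gives
\begin{equation}
    K\sum_jA_{ij}e^{\ii\theta_j}=h_m\cos\alpha+O(\gamma).
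    \label{eq:cancel}
\end{equation}
Thus node $i$ is decoupled, up to $O(\gamma)$, when $\alpha=\pi/2$.

In the first and last thirds, let $\theta_i$ solve
$\dot\theta_i=\omega_i-h_m\cos\alpha\sin\theta_i$. In the first third it
starts on $\vartheta_i^m$, and in the last third it ends on
$\vartheta_i^{m+1}$. In the middle third, join these two pieces modulo
$2\pi$ by $\dot\theta_i=\omega_i+v$, with a constant $|v|\le\pi\gamma$.
By Eq.~\eqref{eq:cancel}, the strength needed at $i$ is $O(\gamma)$
throughout.

Each step ends exactly on the background of the next, so no error
accumulates. After time $3NM/\gamma=O(N\ln^2N)$, the state is
$\vartheta^M$, which can be followed forever with strength $O(\gamma)$.
Together with the bound on $R$ in Appendix~\ref{app:random}, this proves
Theorem~\ref{thm:attack}(a).

\subsection{Robustness below the threshold}
\label{sec:barrier}

The converse must exclude every time-dependent attack, and rests on an
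invariant region. Let $n=\lfloor N/2\rfloor$, and write $e(S,S')$ for
the number of edges from $S$ to the complement of $S'$. Suppose that
$b>1$, $bk_0<n$, and that for all $S\subset S'$
\begin{equation}
    e(S,S')\ge
    \begin{cases}
    \iota_1|S|, & |S|\le k_0,\ |S'|\le b|S|,\\
    \iota_2|S|, & |S|>k_0,\ |S'|\le n.
    \end{cases}
    \label{eq:expansion}
\end{equation}
Put $\lambda(b)=b\ln b/(b-1)-1$, which is positive and increasing.

\begin{lemma}
\label{lem:barrier}
Assume Eq.~\eqref{eq:expansion}. Let an attack of strength $u$ start at
a state $\theta^*$ of spread at most $\beta<\pi/2$, and put
$u'=u+\max_i|\omega_i+F_i(\theta^*)|$. Let $c>a>0$ satisfy
$Y=c+a\ln N<\pi-2\beta$. Let $f(y)=\mu\min(y,y_0)$, with $\mu,y_0>0$, be
a lower bound for $\sin(y+\beta)-\sin\beta$ on $[0,Y]$. If
\begin{equation}
    2u'<K\min\{\iota_1f(a\lambda(b)),\ \iota_2f(c-a)\},
    \label{eq:barrier}
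\end{equation}
then at all times $\theta-\theta^*$ has spread at most $Y$, and
$|R(t)-R(0)|\le c+a$.
\end{lemma}

The proof is in Appendix~\ref{app:barrier}. To apply it, let
$d\ge(\ln N)^3$. Then w.h.p.\ all degrees are $[1+o(1)]d$ and the
spectral norm of $A-(d/N)\mathbf{1}\mathbf{1}^{T}$ is at most
$C\sqrt d$, with $C$ an absolute constant (Theorem 5.2 of
Ref.~\onlinecite{lei}). Consequently
\begin{equation}
    \frac{e(S,S')}{d|S|}\ge1-o(1)-\frac{|S'|}{N}
    -C\sqrt{\frac{|S'|}{d|S|}}.
\end{equation}
For a small constant $\zeta>0$, Eq.~\eqref{eq:expansion} follows with
$b=\zeta^2d$, $k_0=N/(\zeta d)$, $\iota_1=[1-(C+2)\zeta]d$, and
$\iota_2=d/3$. Moreover, $\lambda(b)=[1+o(1)]\ln d$.

For Theorem~\ref{thm:robust}(a), the synchronized state $\theta^*$ has
spread at most $\beta$, and $u'=u+O(\gamma)$ by Eq.~\eqref{eq:field} at
$t=0$. Choose $\mu=(1-\zeta)\cos\beta$ and
\begin{equation}
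    a=\frac{(1-\eta/2)(\pi-2\beta)}{\ln N},\qquad c=\frac{30}{\ell}.
\end{equation}
Then $Y$ stays a positive distance below $\pi-2\beta$, so $y_0$ can be
taken independent of $N$. Both $a\lambda(b)$ and $c$ tend to zero, and
$a=o(c)$. The right side of Eq.~\eqref{eq:barrier} is therefore
\begin{equation}
    [1-O(\zeta)-o(1)]\Big(1-\frac\eta2\Big)(\pi-2\beta)
    \frac{\kappa\cos\beta}{\ell},
\end{equation}
which exceeds $2u'$ when $\zeta$ is small. Since $c+a=O(1/\ell)$, part
(a) follows.

For part (b), take $\beta=0$ and
\begin{equation}
    a=\frac1{2\ln N},\quad c=1,\quad \mu=\frac12,\quad y_0=1.
    \label{eq:crude}
\end{equation}
Equation~\eqref{eq:barrier} holds for $u\le\kappa/(20\ell)$ and large
$N$. The spread then stays at most $3/2$, so $R\ge\cos(3/4)>1/2$. This
proves Theorem~\ref{thm:robust}.

\section{Extension to bounded mean degree}
\label{sec:sparse}

\subsection{Vanishing of the threshold}

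A sequence of random networks has \textit{local limit} $(T,o)$ if, for
every radius, the ball around a uniformly chosen node converges in
distribution to the ball around the root $o$ of the locally finite
random network $T$ \cite{benjamini,aldous}. The local limit is a tree
for ER networks of fixed mean degree and random regular networks
\cite{hofstad}, and for BA networks with a fixed number, at least two,
of edges per new node (Theorem 2.2 of Ref.~\onlinecite{berger}).

A WS network is obtained from a ring in which each node sends edges to
the next $q$ nodes. The far end of each edge is then moved,
independently with probability $p$, to a uniformly chosen node.

\begin{theorem}
\label{thm:sparse}
Consider identical oscillators with any fixed $K>0$.

(a) Suppose that the networks have bounded expected mean degree and that
their local limit is almost surely a tree, or that they are WS networks
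with fixed $q\ge1$ and $0<p\le1$. Then for every $u>0$, w.h.p.\ an
attack of strength $u$ leads from $\theta=0$ to an equilibrium of
Eq.~\eqref{eq:model} with $R\le(\ln N)/N$.

(b) For random $d$-regular networks with fixed $d\ge3$, there are
$c_d,C_d>0$ such that w.h.p.
\begin{equation}
    \frac{c_dK}{\ln N}\le u_c\le\frac{C_dK}{\ln N}.
\end{equation}
\end{theorem}

To treat both cases of (a) together, we divide the network into
\textit{clusters} joined by \textit{links}. In the tree case, each node
is a cluster and each edge is a link. In the WS case, the links are the
rewired edges and the clusters are the components formed by the other
edges. In $T$, every cluster is finite and every link is a bridge, that
is, its removal separates $T$ into two sides (see
Appendix~\ref{app:cutoff} for WS networks). A state is \textit{binary}
if it equals $0$ or $\pi$, modulo $2\pi$, on each cluster. Binary states
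are equilibria.

Fix $0<\delta\le1$ with $2K\delta<u$, and now let
$M=\lceil1/\delta\rceil$. A \textit{twig} is a side, with fewer than $M$
nodes, of a link that is a bridge. In a component with at least $2M$
nodes, two twigs cannot cover the component, so they are nested or
disjoint. A maximal twig is therefore attached to a cluster that lies in
no twig. We call such a cluster a \textit{center}, and a center together
with the twigs attached to it a \textit{block}. A component with fewer
than $2M$ nodes counts as one block. The blocks partition the network.

\subsection{Flipping a block}
\label{sec:flip}

We need two tools. The first spreads a unit force over many nodes.

\begin{lemma}
\label{lem:load}
On a finite connected network, let $\sum_yp_y=0$ and
$\sum_y\max(p_y,0)\le1$. There is a function $\varphi$, vanishing at a
prescribed node, such that $\sum_{z\sim y}\sin(\varphi_z-\varphi_y)=p_y$
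for all $y$. It depends continuously on $(p_y)$, vanishes when all
$p_y=0$, and changes by at most $\pi/2$ along each edge.
\end{lemma}

\textit{Proof.} Extend the sine from $[-\pi/2,\pi/2]$ to an odd
increasing homeomorphism $V'$ of $\mathbb R$. With one value fixed at
zero, the function
$\sum_{\{y,z\}}V(\varphi_z-\varphi_y)+\sum_yp_y\varphi_y$, where the
first sum runs over edges, is strictly convex and superlinear. Its
unique minimizer depends continuously on $(p_y)$ and satisfies
$\sum_{z\sim y}V'(\varphi_z-\varphi_y)=p_y$. Sum these equations over a
sublevel set of $\varphi$. The terms on the outgoing edges are positive
and add up to at most one. Hence $|V'|\le1$ on every edge, and $V'$
agrees with the sine there. \hfill$\square$

The second tool brings a displacement down to zero within a finite
region. It is proved in Appendix~\ref{app:cutoff}.

\begin{lemma}
\label{lem:cutoff}
Under the assumptions of Theorem~\ref{thm:sparse}(a), the following
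holds almost surely. Let $T'$ be a side of a link of $T$, let $x\in T'$
be the end of that link, and let $\alpha_0>0$. For every binary state
$\sigma$ there is a continuous family of displacements $\phi^\alpha$ on
$T'$, $|\alpha|\le\alpha_0$, with $\phi^0=0$ and $\phi^\alpha_x=\alpha$,
such that in the state $\sigma+\phi^\alpha$ the edges of $T'$ exert a
total force of size at most $2K\delta$ on each node. The displacements
are supported in a finite set that does not depend on $\sigma$ or
$\alpha$.
\end{lemma}

We claim that, in any binary state of $T$, any block $B$ can be turned
by $\pi$ along a continuous path of finite support on which
$\|F\|_\infty\le2K\delta$, with all other nodes returning to their
original phases. If $B$ is all of $T$, rotate it rigidly. Otherwise let
$\mathcal C$ be the union of the clusters within $M$ links of the center
of $B$. This finite set contains $B$ and its neighbors. Each link
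leaving $B$ divides $\mathcal C$ into two sides of at least $M$ nodes
each, since neither of its sides in $T$ is a twig.

We first move $\mathcal C$, ignoring the edges that leave it. Take a
link leaving $B$, and rotate its far side by an angle $s$ increasing
from $0$ to $\pi$. The link then exerts forces $\pm K\sin s$ on its two
ends. On each side, add the displacement from Lemma~\ref{lem:load} that
vanishes at the end of the link and spreads this force uniformly over
the side. Across any other link whose ends are in antiphase, use the
opposite of the difference given by the lemma. This is possible because
links are bridges, and it produces the required force. Every node of
$\mathcal C$ now feels a force of at most $K/M$. At $s=\pi$ the added
displacement vanishes, and the state on $\mathcal C$ is binary again.

Do this for each link leaving $B$ in turn. Then $\mathcal C\setminus B$
has been displaced by $\pi$, and $B$ by zero. Finally, rotate
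$\mathcal C$ rigidly by $-\pi$. The net displacement is $-\pi$ on $B$
and exactly zero on $\mathcal C\setminus B$.

All displacements along the way are bounded by
$\alpha_0=\pi(|\mathcal C|+1)$. Beyond each link leaving $\mathcal C$,
apply Lemma~\ref{lem:cutoff} with $\alpha$ equal to the current
displacement of the end of that link in $\mathcal C$. These links then
carry no force, and all outer displacements return to $\phi^0=0$. This
proves the claim.

\subsection{From the limit to finite networks}

A continuous path with $\|F\|_\infty<u$ yields an attack of strength $u$
with the same ends: approximate it by a polygon and traverse the polygon
slowly.

Call a node \textit{$L$-good} if its ball of radius $L$, with links
marked, guarantees that its block has at most $L$ nodes and can be
flipped in every binary state with forces at most $2K\delta$. The
construction above uses only a finite part of $T$, and edges between
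undisplaced nodes carry no force. Hence $o$ is $L$-good with probability
$1-\varepsilon_L$, where $\varepsilon_L\to0$ as $L\to\infty$.

By local convergence and Markov's inequality, at least half of the nodes
are $L$-good with probability at least $1-2\varepsilon_L-o(1)$. Flip
their blocks one at a time until at least $N/2$ nodes have phase $\pi$.
The resulting equilibrium has $R\le2L/N$. Since $L$ is arbitrary,
Theorem~\ref{thm:sparse}(a) follows.

For the upper bound in (b), let $L=\lfloor\frac14\log_{d-1}N\rfloor$.
Exploration of the configuration model shows that a given ball of radius
$L$ contains a cycle with probability $O((d-1)^{2L}/N)=o(1)$. Thus
w.h.p.\ most nodes are centers of tree balls. Flip such a node as above,
with $\mathcal C$ the ball of radius $\lceil\log_2L\rceil+1$.

In place of Lemma~\ref{lem:load}, divide the force equally among
successive edges. An edge $r$ steps from the rotated link is then
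deformed by $\pm\arcsin[(d-1)^{-r}\sin s]$. The forces cancel except on
the boundary of $\mathcal C$, where they are at most $K/L$, and all
displacements are at most $3\pi/2$. In place of Lemma~\ref{lem:cutoff},
reduce the displacement linearly to zero over the remaining levels of
the ball. This costs $O(Kd/L)$, which proves the upper bound.

For the lower bound, there is $\iota=\iota(d)>0$ such that w.h.p.\ every
set $S$ with $|S|\le N/2$ has at least $\iota|S|$ outgoing edges
\cite{bollobas}. Then $e(S,S')\ge\iota|S|-d|S'\setminus S|$. So
Eq.~\eqref{eq:expansion} holds with $b=1+\iota/(2d)$,
$\iota_1=\iota_2=\iota/2$, and $k_0$ the largest integer below $n/b$.
Lemma~\ref{lem:barrier}, with the parameters of Eq.~\eqref{eq:crude},
gives $u_c\ge c_dK/\ln N$.

\section{Conclusion}

Against a fully informed attacker, the synchronized states studied here
are far less robust than the annealed approximation suggests. On ER
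networks of moderately large degree, the threshold for identical
oscillators is $\pi/2$ times the total coupling per node, divided by the
distance scale $\ell$. The annealed approximation makes all nodes
adjacent and so loses the factor $1/\ell$. The same budget suppresses
synchronization permanently at finite size, also with distributed
frequencies. For identical oscillators, neither the hubs of BA networks
nor the clustering of WS networks keeps the threshold away from zero.

These results describe what the budget permits, and they do not
contradict the simulations of the gradient-sign rule in
Refs.~\onlinecite{nagahama,takemoto}. Our attacks are slow, and the
rates we obtain are logarithmic, so the theorems make no quantitative
prediction at $N=1000$. The sharp constant is proved only for identical
oscillators. Theorem~\ref{thm:sparse}(a) gives no rate, applies to
unbounded degrees only in the frequent-kick limit, and ends in two
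antiphase groups. With distributed frequencies and a fixed mean degree,
Theorem~\ref{thm:attack}(b) makes the required strength small when the
degree is large, but does not show that it vanishes as $N\to\infty$.

It remains open whether any large network of bounded degree has a
threshold bounded away from zero. A bounded mean degree does allow this,
since the argument for Eq.~\eqref{eq:annealed} gives $u_c\ge K/2$ for a
star. By Theorem~\ref{thm:sparse}, a robust family of bounded degree
would need a positive density of short cycles.

\section*{Data Availability}
No data were generated for this study.

\appendix

\section{Estimates for the Random Network}
\label{app:random}

We prove Lemma~\ref{lem:random}. The degree estimate follows from
Chernoff's bound.

For (i), fix a step, a time, and a node $x$. The terms
$A_{xj}e^{\ii\vartheta_j(t)}$ are independent over $j$, bounded by one,
and have total variance at most $d$. By Eq.~\eqref{eq:mean}, the left
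side of Eq.~\eqref{eq:field} has mean $h_m/2+O(\gamma)$. Bernstein's
inequality bounds its deviation from the mean by
$C\kappa\sqrt{\ln N/d}\le C\kappa\gamma$, with a failure probability
below any prescribed power of $1/N$ if $C$ is large.

The moment assumption gives $\max_j|\omega_j|\le N^{O(1)}$ w.h.p. It is
therefore enough to check a grid of polynomially many times in each
step. After the last step the background has period $2\pi/\gamma$, so
one period suffices. A union bound proves (i). The same argument, applied
to $N^{-1}\sum_je^{\ii\vartheta_j^M(t)}$, gives $R=O(\sqrt{\ln N/N})$
uniformly along Eq.~\eqref{eq:incoherent}.

For (ii), if all degrees are at most $2d$, the support of $\chi_P$ has
at most $\sum_{r=1}^L(2d)^r\le N/d$ nodes. This support is determined by
$P$ and by the network with $i$ deleted. It is thus independent of the
edges from $i$ to even nodes. Given a support of size at most $N/d$, the
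number of nodes of $Q$ in it is binomial with mean at most one.

Next, explore the network with $i$ deleted outward from $P$, layer by
layer. When a layer has been found, the edges from it to undiscovered
nodes have not been examined. If the layer has at most $N/d$ nodes, the
number of edges from it to a given undiscovered $x$ is again binomial
with mean at most one. A neighbor $y$ of $x$ with $\chi_P(y)>\chi_P(x)$
lies in the support of $\chi_P$ and in the layer just before that of
$x$.

Each of these binomials exceeds $\ln N$ with probability at most
$1/\lfloor\ln N\rfloor!$, which is smaller than any power of $1/N$. A
union bound over $i$, $x$, and the layers proves (ii).

\section{Large Constant Degree}
\label{app:constant}

We prove Theorem~\ref{thm:attack}(b). Use the construction of
Secs.~\ref{sec:reference} and~\ref{sec:reset} with a small constant
$\gamma$ and with $L=M=\lceil1/\gamma\rceil$. Constants in $O(\gamma)$
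will depend only on $\kappa$. Put $\zeta=\min(\gamma/30,\eta/10)$.

Rescale time in each rotating reference trajectory so that its mean
angular frequency is rounded to a multiple of a constant $\nu>0$. This
preserves the initial state and Eq.~\eqref{eq:mean}, and gives all
reference trajectories the period $2\pi/\nu$. Call a node $x$
\textit{bad} if any of the following holds.
\begin{enumerate}
\item The rescaling changes one of its $M+1$ reference velocities by
more than $\gamma$ at some time.
\item Its degree exceeds $2d$.
\item Equation~\eqref{eq:field}, with a fixed sufficiently large
constant, fails at $x$ for some background, parity, or time.
\item It lies on a cycle of length at most $L+2$.
\end{enumerate}

The probability of the first event tends to zero as $\nu\to0$. Fix $\nu$
so that it is at most $\zeta^2/4$. The probability of the fourth is
$O(d^{L+2}/N)=o(1)$, and that of the second tends to zero as
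$d\to\infty$.

For the third, choose a constant speed that a node's reference
trajectories exceed with probability at most $\gamma$. Divide the labels
into $M$ consecutive ranges of nearly equal length. By Chebyshev's
inequality, with probability tending to one as $d\to\infty$, node $x$
has $O(\gamma d)$ neighbors that exceed this speed and $O(\gamma d)$
neighbors in each range. Up to an error $O(\gamma)$, it then suffices to
check Eq.~\eqref{eq:field} for $i$ at the ends of the ranges and for $t$
in a fixed finite grid in one period. The number of these conditions
does not depend on $d$ or $N$. By Chebyshev's inequality, each fails
with probability $O(1/(\gamma^2d))$.

Thus each node is bad with probability at most $\zeta^2$ when $d_0$ and
$N$ are large. With probability at least $1-\zeta$, at most $\zeta N$
nodes are bad.

Now repeatedly declare bad any node with more than $\gamma d$ bad
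neighbors. If $\lceil\zeta N\rceil$ nodes were added, some set of at
most $3\zeta N$ nodes would span at least $\gamma d\zeta N$ edges. This
is at least six times the expected number for such a set. By Chernoff's
bound and a union bound, the probability is at most
$2^N2^{-\gamma d\zeta N}$, which tends to zero if
$d_0\ge2/(\gamma\zeta)$. So at most $3\zeta N$ nodes end up bad.

Run the attack on the remaining nodes, taking $\alpha=0$ in steps whose
target is bad. Let the bad nodes evolve without perturbation. Their
departure from the prescribed phases changes the coupling sum of any
other node by at most $2\kappa\gamma$. Equation~\eqref{eq:cost} is
replaced by the bound $2K+2\pi\kappa/L=O(\gamma)$.
Equation~\eqref{eq:cancel} still holds, because $\chi=1$ on $P$ and
$\chi=-1$ on $Q$ when the target lies on no short cycle. The strength is
therefore $O(\gamma)$, which is at most $u$ for small $\gamma$. After
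the last step, $R\le6\zeta+o(1)\le\eta$ forever.

\section{Proof of the Invariant Region}
\label{app:barrier}

We prove Lemma~\ref{lem:barrier}. Bounding ordered partial sums by a
concave curve is an idea of Lov\'asz and Simonovits \cite{lovasz} for
Markov chains. Expansion of level sets is used for stable Kuramoto
equilibria in Ref.~\onlinecite{abdalla}.

Order the entries of $\phi=\theta-\theta^*$ as
$\phi_{(1)}\ge\dots\ge\phi_{(N)}$, and put
\begin{gather}
    w_k=\phi_{(k)}-\phi_{(N+1-k)},\qquad D_k=\sum_{l=1}^kw_l,\\
    \Psi(k)=k[c+a\ln(N/k)],\qquad \Psi(0)=0.
\end{gather}
We show that $D_k<\Psi(k)$ for $1\le k\le n$ at all times. This proves
the lemma. Indeed, $D_1$ is the spread and $\Psi(1)=Y$. Also, $D_n$ is
the sum of the absolute deviations of $\phi$ from a median, so
$|R(t)-R(0)|\le D_n/N\le c+a$.

Suppose that equality first occurs at a time $t_0>0$, for an index $k$.
By concavity of $\Psi$,
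\begin{equation}
    w_k\ge\Psi(k)-\Psi(k-1)\ge\Psi'(k)\ge c-a.
\end{equation}
If $k\le k_0$, put $l=\lfloor bk\rfloor+1\le n$ and $\iota=\iota_1$.
Since $w$ is nonincreasing, $w_l\le[\Psi(l)-\Psi(k)]/(l-k)$. Subtracting
this from $w_k\ge\Psi'(k)$ gives
\begin{equation}
    w_k-w_l\ge a\lambda(l/k)\ge a\lambda(b).
\end{equation}
If $k>k_0$, put $l=n+1$ and $\iota=\iota_2$. Then $w_l\le0$, so
$w_k-w_l\ge c-a$.

Let $S_+$ and $S_-$ be the top and bottom $k$ nodes at time $t_0$, and
let $X=\sum_{S_+}\phi_i-\sum_{S_-}\phi_i$. In $\dot X$, the
contributions of edges within $S_+$ or within $S_-$ cancel. For
$|x|\le\beta$ and $0\le y\le Y$,
\begin{align}
    \sin(x+y)-\sin x&=2\cos(x+y/2)\sin(y/2)\nonumber\\
    &\ge\sin(y+\beta)-\sin\beta\ge f(y).
\end{align}
Thus an edge leaving $S_\pm$ across which $\phi$ differs by $y$
contributes at most $-Kf(y)$, relative to its contribution at
$\theta^*$.

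Apply Eq.~\eqref{eq:expansion} with $S=S_+$ and $S'$ the top $l-1$
nodes. At least $\iota k$ edges leaving $S_+$ have
$y\ge y_+=\phi_{(k)}-\phi_{(l)}$. In the same way, at least $\iota k$
edges leaving $S_-$ have $y\ge y_-$, where $y_-\ge0$ and
$y_++y_-=w_k-w_l$. Since $f$ is nondecreasing and subadditive, the
resulting upper bound for $\dot X$ at $t_0$ is at most
\begin{equation}
    2ku'-K\iota k\,f(w_k-w_l)<0.
\end{equation}
By continuity of $F$, we have $\dot X<0$ almost everywhere near $t_0$.
Hence $D_k\ge X>\Psi(k)$ shortly before $t_0$, a contradiction.

\section{Construction of the Cutoff}
\label{app:cutoff}

We prove Lemma~\ref{lem:cutoff}. Root $T'$ at $x$.

\subsection{Trees}

A node with $k$ children can afford to lower all of them by about
$\delta/k$. Along a chain of growing hubs these amounts may be summable,
so this simple rule need not give finite support. We instead lower some
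children quickly and balance the force using the others.

\textit{Typical paths avoid growing hubs.} Let $(X_j)$ be the
non-backtracking random walk on $T$, stopped at leaves. We claim that
almost surely, from every directed edge, it either stops or satisfies
$\sum_j1/k_{X_j}=\infty$.

By Fatou's lemma, $\E k_o<\infty$. A local limit obeys the
mass-transport principle \cite{benjamini,aldous}, so for $f\ge0$
\begin{equation}
    \mathsf m(f):=\E\sum_{y\sim o}f(T,y,o)=\E\sum_{z\sim o}f(T,o,z).
\end{equation}
The transition operator $\Pi$ of the walk on directed edges therefore
satisfies
\begin{equation}
    \mathsf m(\Pi f)
    =\E\Big[\mathbf 1_{k_o\ge2}\sum_{z\sim o}f(T,o,z)\Big]
    \le\mathsf m(f).
\end{equation}
So the $\mathsf m$-measure of walks that are at a node of degree above
$D$ at step $j$ is at most $\E[k_o;k_o>D]$. By Fatou's lemma, and then
$D\to\infty$, the walks with $k_{X_j}\to\infty$ have measure zero. This
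proves the claim for edges into $o$. A property that holds almost surely
at the root of a local limit holds almost surely at every node (Lemma
2.3 of Ref.~\onlinecite{aldous}), and the claim follows.

\textit{A height function.} Put $H=\alpha_0+1$. Given finitely many
numbers $r_c\in[0,H]$, let $\mathcal T(r_c)$ be the largest $\rho\le H$
such that
\begin{equation}
    \rho\le\min_cr_c+\delta,\quad
    \sum_c\sin[\min(r_c-\rho,\delta)]\ge-\delta.
    \label{eq:height}
\end{equation}
For an empty list, $\mathcal T=H$. Otherwise
$\mathcal T\ge\min_cr_c\ge0$. The map $\mathcal T$ is nondecreasing in
each argument. It is also 1-Lipschitz in the maximum norm, because
Eq.~\eqref{eq:height} is invariant under a common shift of $\rho$ and
the $r_c$.

Define $r^n_y=0$ at depth $n$ or more, and $r^n_y=\mathcal T(r^n_c)$ at
smaller depths, where $c$ runs over the children of $y$. As
$n\to\infty$, $r^n$ increases to a limit with $r_y=\mathcal T(r_c)$ at
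every node. We show that $r\equiv H$.

Suppose that $r_*=\inf_yr_y<H$. Put $\bar r=\min(H,r_*+\delta)$ and
$v_y=\min(r_y,\bar r)$, and call $y$ \textit{low} if $r_y<\bar r$. At a
low node, only the last constraint in Eq.~\eqref{eq:height} can be
active. It therefore holds with equality, and $y$ has $k\ge1$ children.
Now $-\delta\le v_c-v_y\le\min(r_c-r_y,\delta)$, and
$1-e^{-t}\le\sin t$ for $|t|\le1$. Hence
\begin{equation}
    \frac1k\sum_ce^{-v_c}\ge e^{-v_y}\Big(1+\frac\delta k\Big).
\end{equation}

Start at a low node and move repeatedly to a uniformly chosen child,
stopping on leaving the low set. Then $e^{-v}-e^{-\bar r}$ is a
submartingale with values in $[0,1]$. It starts positive and vanishes on
stopping, so with positive probability the walk never stops. Its
expected increment before stopping is at least $\delta e^{-H}/k$, so the
sum of $1/k$ along the walk has finite expectation. This contradicts the
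claim above. Thus $r\equiv H$, and we can fix $n$ with
$r^n_x\ge\alpha_0$.

\textit{The displacement.} Set $\phi_x=\alpha$ and proceed outward,
maintaining $|\phi_y|\le r^n_y$. At depth $n$ and beyond, $\phi=0$. Let
$y$ have smaller depth, and suppose that $\phi_y\ge0$; negative values
are handled by odd symmetry. For the children of $y$, define
$s_c=\cos(\sigma_c-\sigma_y)=\pm1$ and
\begin{gather}
    b_c=\sin[\min(r^n_c-\phi_y,\delta)],\\
    U=\sum_cs_c\min(b_c,0),\quad Z=\delta+\sum_c\max(b_c,0).
\end{gather}
Since $\phi_y\le r^n_y$, Eq.~\eqref{eq:height} gives
$r^n_c-\phi_y\ge-\delta$ and $|U|\le Z$. Put
$\phi_c=\phi_y+\arcsin f_c$, where
\begin{equation}
    f_c=\min(b_c,0)-s_c\max(b_c,0)\,U/Z.
\end{equation}

If $b_c<0$, then $\phi_c=r^n_c$. Otherwise
$|\phi_c-\phi_y|\le r^n_c-\phi_y$. In both cases $|\phi_c|\le r^n_c$ and
$|\phi_c-\phi_y|\le\delta$. The children exert the force
$K\sum_cs_cf_c=K\delta U/Z$ on $y$, and the parent exerts at most
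$K\delta$. The construction is continuous in $\phi_y$, and gives
$\phi_c=0$ when $\phi_y=0$. This proves the lemma for trees.

\subsection{Watts--Strogatz networks}

The local limit, with rewired edges marked, is given by Theorem 3.1 of
Ref.~\onlinecite{alimohammadi}. Start from $\mathbb Z$, with each node
joined to the next $q$. Each edge is rewired independently with
probability $p$ to the root of a new copy of this structure. Each node
also receives a Poisson number of links, with mean $pq$, from the roots
of new copies in which one outgoing edge of the root has been removed.
Every link is therefore a bridge.

All edges crossing a given gap of $\mathbb Z$ are absent with
probability at least $p^{q(q+1)/2}$, independently for gaps that are far
enough apart. Cluster sizes thus have exponential tails. Explored from
$o$, the clusters form a two-type branching process in which the number
$k$ of links at a cluster has finite mean. Choose $D$ so that
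$\E[k;k>D]<1$ for both types. The clusters with $k>D$ then form
subcritical branching processes. Hence every infinite self-avoiding path
of clusters meets $k\le D$ infinitely often, and has $\sum1/k=\infty$.

Take $\phi^\alpha$ constant on clusters and equal to $\alpha$ on the
cluster of $x$. Across each link from a cluster with $k$ links to a
child cluster, reduce $|\phi^\alpha|$ by $\delta/k$, stopping at zero.
The force on any node is at most $2K\delta$. By K\"onig's lemma, the
support is finite, uniformly for $|\alpha|\le\alpha_0$. This completes
the proof.

\end{document}
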